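# Client Selection under Label Skew: Near-Tight Nonconvex Round Complexity for Every Label Matrix and Cohort Size

Claude

*Autonomous unpublished manuscript*

## Abstract

When only $K$ of $N$ clients can take part in a round of federated learning (FL), the server must decide whom to contact. Under label skew this is usually done by heuristics that favor balanced or diverse clients. We determine how well the best selection rule can do, up to logarithmic factors, for every matrix of client label distributions and every $K$. We assume that client losses are mixtures of $C$ shared, $L$-smooth, possibly nonconvex class losses, that the label matrix is known, and that clients have exact first-order oracles. Only rounds are counted, and the worst case is taken over all dimensions. Finding an $\varepsilon$-stationary point from an initial gap $\Delta\ge 8\varepsilon^2/L$ then takes
$$\tilde\Theta\big(\lceil n_\star/K\rceil+(\tau+\Gamma/K)\,L\Delta/\varepsilon^2\big)$$
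rounds, where the hidden factors are polylogarithmic in $N$ and $C$. Here $n_\star\le C$ is the number of clients needed to reproduce the target label distribution, $\tau$ measures the best single client, and $\Gamma$ measures how fast growing cohorts approximate the target. The lower bound allows adaptive selection, local training and unrestricted messages. The upper bound uses a schedule drawn before training. When the clients' label distributions average to the uniform one, $\Gamma$ is at most twice the average of $\sqrt{Ce^{-H_2}-1}$, where $H_2$ is a client's collision entropy.

## 1 Introduction

An FL system trains one model on data held by many clients [1]. Communication limits usually allow only a small cohort of clients to participate in a round. The clients also tend to hold the classes in very different proportions, so the choice of cohort affects how quickly training proceeds.

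Many selection rules have been proposed. Some prefer clients with large losses or large updates [2, 3], and others seek cohorts whose members differ from one another [4, 5]. HiCS-FL, due to Chen and Vikalo [6], bases the choice on label distributions. It estimates each client's label entropy from the update of the output-layer bias, favors balanced clients, and falls back on diversity when the entropies are similar. Its analysis postulates a relation between entropy and gradient dissimilarity, and yields a bound that does not vanish as training continues.

That work raises a question which convergence bounds for individual rules cannot settle. *Given the clients' label distributions and a cohort size, how many rounds does the best method need, and which features of the label distributions decide this number?* A worst-case bound over all systems with some level of heterogeneity does not answer it, because the point of selection is to exploit the system at hand.

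We answer the question for smooth nonconvex class losses shared by all clients, with a known label matrix and exact local gradients. Balance and diversity turn out to govern separate terms. The benefit of local training is determined by the single client closest to the target. The cost of a small cohort is determined by how well clients complement each other, at all group sizes.

Our contributions in this setting are: (1) a selection schedule whose round complexity has no error floor and no explicit dependence on $N$; (2) a lower bound that matches it up to logarithms for every label matrix and every $K$, so that adapting the selection to observed updates saves at most logarithmic factors; (3) a bound on the selection cost in terms of collision entropy, which cannot be improved in general beyond a constant; and (4) evaluations for Dirichlet and structured partitions, including two systems with identical entropies whose complexities differ polynomially.

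## 2 Background and Related Work

Let $f_c:\mathbb R^d\to\mathbb R$ be the loss on class $c\in[C]$, and write $F_v=\sum_c v_cf_c$ for $v\in\mathbb R^C$. Client $k\in[N]$ has label distribution $\mathcal D^{(k)}$ and loss $F_{\mathcal D^{(k)}}$. For a target label distribution $\pi$, the objective is
$$\min_\theta F(\theta)\triangleq F_\pi(\theta).\tag{1}$$
The usual FL objective has $\pi=\sum_kp_k\mathcal D^{(k)}$ for client weights $p_k$. We write $\mathbf U$ for the uniform label distribution. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

The closest upper bounds use variance reduction and smoothness or similarity constants [7, 8]. Jiang, Rodomanov and Stich [8] need $O(N/K+(\delta_1+\sqrt N\delta/K)\Delta/\varepsilon^2)$ rounds, where $\delta_1$ and $\delta$ are the second-order dissimilarities of a designated client and of an average client. Our local step is their inexact composite gradient step. Our gradient estimator is recursive [9] and has several time scales, as in [10, 11]. The new element is the design of a cohort for each time scale from the label matrix.

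Lower bounds for distributed optimization under similarity appear in [12, 13]. Wang [14] treats capped participation for strongly convex quadratics and zero-respecting methods. Lee et al. [15] treat convex components that are randomly replicated across machines. In these works the allocation of losses to clients is chosen by the adversary or at random, whereas here it is prescribed and arbitrary. Peng, Tang and Jia [16] proved the bound $\Omega(n+\sqrt n\,L\Delta/\varepsilon^2)$ for a sum of $n$ individually smooth functions. This is the case of our lower bound in which $K=1$, $\pi=\mathbf U$ and each client holds one class.

Our hard instances build on gated chains, soft projections and random rotations [17, 18]. They distribute a hidden direction among classes in the manner of a span program [19]. The entropy bound uses the volume-sampling inequality of Guruswami and Sinop [20], and errors of order $1/n$ from $n$ balanced samples are familiar from experimental design [21]. To our knowledge, no earlier result gives the complexity for every label matrix and cohort size.

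## 3 DyCS-FL: Federated Learning via Dyadic Cohort Sampling

### 3.1 Communication Model

**Assumption 3.1.** Each $f_c$ has an $L$-Lipschitz gradient, $F(0)-\inf F\le\Delta$, and $B\triangleq L\Delta/\varepsilon^2\ge8$.

No bound on gradient dissimilarity is assumed. Client $k$ has an *access space* $V_k\subseteq\mathbb R^C$. An oracle call at $(v,\theta)$ with $v\in V_k$ returns $F_v(\theta)$ and $\nabla F_v(\theta)$. Two cases are of interest:

- Under *plain access*, $V_k=\operatorname{span}(\mathcal D^{(k)})$. The client evaluates its own loss.
- Under *class-wise access*, $V_k$ consists of all vectors supported on the classes that client $k$ holds. The client may reweight its classes.

The main theorem holds for arbitrary subspaces. We write $V_S=\sum_{k\in S}V_k$ and assume $\pi\in V_{[N]}$.

In each round the server selects at most $K$ clients, using everything observed so far. Each selected client learns the entire history of earlier rounds, makes adaptive oracle calls, and reports all its results. Algorithms may be randomized. We require only that the number of calls, and the norms of the queried points and of the output, be bounded by some $M<\infty$ that may depend on everything except the dimension.

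Let $\mathcal R_K$ be the least number of rounds in which some algorithm outputs $\theta$ with $\|\nabla F(\theta)\|\le\varepsilon$, with probability at least $2/3$, on every instance of every dimension satisfying Assumption 3.1.

The server knows $\pi$ and the spaces $V_k$. For a softmax classifier with cross-entropy loss and a zero output layer, client $k$'s bias gradient equals $\mathbf U-\mathcal D^{(k)}$. A warm-up of $\lceil N/K\rceil$ rounds, as in [6], would therefore supply the label matrix. We do not count this warm-up and make no privacy claim.

### 3.2 Measuring the Heterogeneity of a Label Matrix

**Definition 3.2.** Let $\mathcal A$ be the set of $C\times C$ matrices whose columns have Euclidean norm at most $1$. Define
$$n_\star=\min\{|S|:\pi\in V_S\},\qquad \tau=\min_k\min_{v\in V_k}\|\pi-v\|_1,$$
$$w_n=\sup_{A\in\mathcal A}\ \min_{|S|\le n}\ \min_{v\in V_S}\|A(\pi-v)\|,\qquad \Gamma=\max_{n\ge1}\,n\,w_n.\tag{2}$$

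The columns of $A$ stand for changes in the class gradients. Thus $w_n$ is the error with which the best $n$ clients reproduce the change in $\nabla F$. The factor $n$ in $\Gamma$ accounts for the distance the model travels while $n$ clients are being contacted. Note that $n_\star\le\min\{N,C\}$, $\tau\le1$, and $w_n=0$ exactly when $n\ge n_\star$.

**Theorem 3.3.** *Under Assumption 3.1, for all access spaces with $\pi\in V_{[N]}$ and all $K\ge1$,*
$$\Big\lceil\frac{n_\star}K\Big\rceil+\Big(\frac{\tau}{\ln^3(2N)}+\frac\Gamma K\Big)B\ \lesssim\ \mathcal R_K\ \lesssim\ \Big\lceil\frac{n_\star}K\Big\rceil+\Big(\tau+\frac{\Gamma\ln^2(2C)}K\Big)B.\tag{3}$$
*The upper bound is attained by an algorithm whose cohorts are all drawn before training, independently of the losses.*

The theorem combines Theorems 3.5 and 3.6 below. For $\tau>0$ and large $B$, it identifies $\Gamma/\tau$ as the critical cohort size, up to logarithms. Below this size the speedup is linear in $K$, and above it further clients do not help.

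### 3.3 Dyadic Cohort Sampling

If $n_\star=1$, one client can run gradient descent on $F$ within a single round. Assume therefore that $n_\star\ge2$, so that $\Gamma>0$. In (2) the cohort is chosen after $A$ is known. The next lemma shows that a random cohort chosen in advance does essentially as well.

**Lemma 3.4.** *For every $n\ge1$ there is a finitely supported distribution $\mathcal P_n$ on pairs $(S,v)$, with $|S|\le n$ and $v\in V_S$, such that for all vectors $a_1,\dots,a_C$ in any Euclidean space,*
$$\mathbb E\Big\|\sum_c(v_c-\pi_c)a_c\Big\|^2\le\Big(\frac{2\Gamma}n\Big)^2\max_c\|a_c\|^2.$$

DyCS-FL uses small cohorts to follow the gradient over short intervals and larger cohorts to correct it over long ones. All local training is done by an *anchor* client $k_0$ with a vector $v^0\in V_{k_0}$ satisfying $\|\pi-v^0\|_1=\tau$. Set
$$J=\lceil\log_2n_\star\rceil,\qquad \zeta=2J^2\Gamma/K,\qquad\gamma=(2\tau+4\zeta)L,\qquad T=\lceil256\gamma\Delta/\varepsilon^2\rceil.$$

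> **Algorithm 1: DyCS-FL**
>
> Set $\theta_0=0$. For $t=0,\dots,T-1$:
>
> 1. If $2^J$ divides $t$, obtain $g_t=\nabla F(\theta_t)$ from $n_\star$ clients.
> 2. Otherwise let $2^j$ be the largest power of two dividing $t$. Draw $(S,v)\sim\mathcal P_n$ with $n=\lceil2^jK/J\rceil$, contact $S$, and set
> $$g_t=g_{t-2^j}+\nabla F_v(\theta_t)-\nabla F_v(\theta_{t-2^j}).$$
> 3. The anchor runs gradient descent from $\theta_t$ on
> $$\mathcal M_t(\theta)=F_{v^0}(\theta)+\langle g_t-\nabla F_{v^0}(\theta_t),\theta\rangle+\tfrac\gamma2\|\theta-\theta_t\|^2.$$
> It returns $\theta_{t+1}$ with $\mathcal M_t(\theta_{t+1})\le\mathcal M_t(\theta_t)$ and $\|\nabla\mathcal M_t(\theta_{t+1})\|\le\varepsilon/4$.
>
> **Output:** a uniformly random element of $\theta_1,\dots,\theta_T$.

A cohort $S$ is contacted over $\lceil|S|/K\rceil$ rounds. Each client returns one vector and keeps no state.

### 3.4 Convergence Analysis

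**Theorem 3.5.** *Under Assumption 3.1 and for $n_\star\ge2$, Algorithm 1 uses at most $n_\star/K+5T$ rounds, and its output satisfies $\mathbb E\|\nabla F(\theta)\|^2\le\varepsilon^2/4$.*

Lemma 3.4 and Theorem 3.5 are proved in Appendix A.1. Markov's inequality then gives the upper bound in (3).

### 3.5 Limits of Adaptive Selection and Local Training

**Theorem 3.6.** *Under the hypotheses of Theorem 3.3,*
$$\text{(a) }\ \mathcal R_K\ge\lceil n_\star/K\rceil,\qquad\text{(b) }\ \mathcal R_K\gtrsim\Gamma B/K,\qquad\text{(c) }\ \mathcal R_K\gtrsim\tau B/\ln^3(2N).$$

The proofs are in Appendices A.2–A.5. For (b), we split each direction of a chain into class shares so that *every* set of $n$ clients misses a constant fraction of it. Since this holds for every set, it does not matter how the server chooses.

Part (c) needs a different construction. A lone client can often estimate the next direction with an error far smaller than $\tau$, so it is not immediately stopped. However, its error identifies it. We build a smooth function that doubles this signature at each of $O(\ln N)$ levels, until it closes a gate. Only the other clients can see the term that erases the signature.

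### 3.6 The Role of Entropy

Let $H_2(\mathcal D)=-\ln\sum_c\mathcal D_c^2$ denote collision entropy.

**Theorem 3.7.** *Consider plain or class-wise access. For every $\beta\in\mathbb R^N$ with $\sum_k\beta_k\mathcal D^{(k)}=\pi$ and every positive probability vector $\nu$,*
$$\Gamma\le2\sum_k|\beta_k|\Big(\sum_c\frac{(\mathcal D^{(k)}_c-\pi_c)^2}{\nu_c}\Big)^{1/2}.\tag{4}$$
*In particular, if $\pi=\sum_kp_k\mathcal D^{(k)}=\mathbf U$, then*
$$\Gamma\le2\sum_kp_k\chi_k,\qquad\chi_k\triangleq\sqrt{e^{\ln C-H_2(\mathcal D^{(k)})}-1}.\tag{5}$$
*Conversely, for every $C\ge2$ and $\chi\in(0,\sqrt{C-1}]$, there is such a system with plain access, all $\chi_k=\chi$, and $\Gamma\ge\chi/6$.*

The proof is in Appendix A.6. An exponential function of the entropy gap thus does control convergence, as anticipated in [6]. Here that dependence follows from smoothness and the mixture structure, with collision entropy in place of Shannon entropy.

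## 4 Case Studies

The claims in this section are proved in Appendix A.7.

**Dirichlet partitions.** A common benchmark draws each $\mathcal D^{(k)}$ independently from $\mathrm{Dir}(\alpha,\dots,\alpha)$ [22]. For this benchmark, (4) is nearly tight.

**Proposition 4.1.** *Let $\pi$ be the average of $N$ such draws, with plain access. There is a universal $b>0$ such that, if $C/b\le N\le e^{bC}$, then with probability at least $0.9$,*
$$\frac1{\ln N}\sqrt{\frac C{1+C\alpha}}\ \lesssim\ \Gamma\ \lesssim\ \sqrt{\frac C{1+C\alpha}}.$$

Up to logarithms, the selection term is therefore $\min\{\sqrt C,\alpha^{-1/2}\}\,B/K$.

**Equal entropies, different complexities.** Let the $C=q^2$ classes be the points of an affine plane of order $q$, and let $\pi=\mathbf U$. Consider two systems of $q^2+q$ clients with plain access, each client uniform on a line.

- If the clients are $q+1$ copies of each of $q$ parallel lines, then $\Gamma\ge\sqrt q/5$.
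- If the clients are all the lines, then $\Gamma\le1$.

Every client in both systems has entropy $\ln q$, and both systems have $n_\star=q$ and $\tau=1-1/q$. Yet for $K=1$ and $B\ge q$, their complexities differ by a factor $\tilde\Omega(C^{1/4})$. Individual entropies bound the complexity but do not determine it.

**Class-wise access.** When clients may reweight their classes, overlaps between pairs of clients become useful.

**Proposition 4.2.** *Consider class-wise access, and draw clients $k,l$ independently from a distribution $\omega$. Suppose that for every $E\subseteq[C]$,*
$$\pi(E)\le\Lambda\cdot\mathbb P(k\text{ and }l\text{ hold a common class in }E).$$
*Then $\Gamma\le3\sqrt\Lambda$.*

For example, let the classes be the points of a projective plane, let $\pi=\mathbf U$, and take one client uniform on each line. Then $\Gamma\gtrsim C^{1/4}$ under plain access, while $\Gamma\le4$ under class-wise access.

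## 5 Conclusion

We characterized, up to logarithms, the round complexity of smooth nonconvex FL with shared class losses and exact oracles, for every known label matrix and cohort size. A near-optimal method trains on the client closest to the target and tracks the global gradient with complementary cohorts chosen in advance.

The results concern communication only, and we do not give an efficient procedure for computing $\Gamma$ or $\mathcal P_n$. The hard instances are general smooth functions rather than losses of a particular network. Removing the logarithms and accounting for finite local samples remain open.

## A Appendix

### A.1 Proofs of Lemma 3.4 and Theorem 3.5

*Proof of Lemma 3.4.* The Gram matrices of $C$ vectors of norm at most $1$ form the compact convex set $\mathcal X=\{X\succeq0:X_{cc}\le1\text{ for all }c\}$. Let $\mathcal Y$ be the convex hull of the matrices $(v-\pi)(v-\pi)^\top$ with $v\in V_S$ and $|S|\le n$. The minimax theorem applies to a bilinear function on two convex sets when one is compact, so
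$$\inf_{Y\in\mathcal Y}\max_{X\in\mathcal X}\langle X,Y\rangle=\max_{X\in\mathcal X}\inf_{Y\in\mathcal Y}\langle X,Y\rangle=w_n^2<(2\Gamma/n)^2.$$
A nearly optimal $Y$ is a finite convex combination, whose weights define $\mathcal P_n$. ∎

*Proof of Theorem 3.5.* Put $d_t=\theta_{t+1}-\theta_t$, $e_t=g_t-\nabla F(\theta_t)$ and $Z^2=\sum_{t<T}\mathbb E\|d_t\|^2$.

**Tracking error.** Say that step $s$ has level $j<J$ if it is an odd multiple of $2^j$. Such a step has $e_s=e_{s-2^j}+\xi_s$, where
$$\xi_s=\nabla F_{v-\pi}(\theta_s)-\nabla F_{v-\pi}(\theta_{s-2^j}).$$
The draw of $v$ is independent of both points. Lemma 3.4 and Cauchy–Schwarz give
$$\mathbb E\|\xi_s\|^2\le\Big(\frac{2\Gamma JL}{2^jK}\Big)^2\,2^j\sum_{r=s-2^j}^{s-1}\mathbb E\|d_r\|^2.$$
Unrolling the recursion writes $e_t$ as a sum with at most one $\xi_s$ from each level. A term of level $j$ occurs in at most $2^j$ of the $e_t$. The intervals $[s-2^j,s)$ of one level are disjoint. The triangle inequality over the $J$ levels therefore yields
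$$\Big(\sum_{t<T}\mathbb E\|e_t\|^2\Big)^{1/2}\le J\cdot\frac{2\Gamma JL}K\,Z=\zeta LZ.\tag{6}$$

**Descent.** The function $F-F_{v^0}=F_{\pi-v^0}$ is $\tau L$-smooth. Hence, for every $\theta$,
$$F(\theta)-F(\theta_t)\le\mathcal M_t(\theta)-\mathcal M_t(\theta_t)-\langle e_t,\theta-\theta_t\rangle-\tfrac{\gamma-\tau L}2\|\theta-\theta_t\|^2.\tag{7}$$
This shows that $\mathcal M_t$ is bounded below and has bounded sublevel sets. Since each $\mathcal P_n$ has finite support, induction on $t$ bounds $\|e_t\|$, $F(\theta_t)-\inf F$, the number of local steps and the norms of all queries independently of $d$. The algorithm is thus admissible, and $Z<\infty$.

Take $\theta=\theta_{t+1}$ in (7), sum over $t$, and use (6). We obtain $\frac{\gamma-\tau L}2Z^2\le\Delta+\zeta LZ^2$, that is, $Z^2\le4\Delta/\gamma$. Moreover,
$$\nabla F(\theta_{t+1})=\nabla\mathcal M_t(\theta_{t+1})-e_t-\gamma d_t+\nabla F_{\pi-v^0}(\theta_{t+1})-\nabla F_{\pi-v^0}(\theta_t).$$
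The output therefore satisfies
$$\big(\mathbb E\|\nabla F(\theta)\|^2\big)^{1/2}\le\frac\varepsilon4+\frac{(\zeta L+\gamma+\tau L)Z}{\sqrt T}\le\frac\varepsilon4+4\sqrt{\frac{\gamma\Delta}T}\le\frac\varepsilon2.$$

**Rounds.** At most $T/2^j$ steps have level $j$, and each contacts at most $1+2^jK/J$ clients. These steps make at most $T+TK$ contacts in total. The exact steps make at most $n_\star(1+T/2^J)\le n_\star+T$ contacts. A step with cohort $S$ takes at most $|S|/K+2$ rounds, including the anchor's round. The total is at most $n_\star/K+5T$. ∎

### A.2 Two Tools for the Lower Bounds

Our instances use uniformly random isometries into $\mathbb R^d$. Call an event *likely* if its probability tends to $1$ as $d\to\infty$.

**Lemma A.1.** *Let $Q\in\mathbb R^{d\times r}$ be a uniformly random isometry, with $d>r$. A procedure whose other inputs are independent of $Q$ adaptively requests $Qa$ for finitely many vectors $a$, spanning a subspace $E$. It then names $y\in\mathbb R^d$. For fixed $h\in\mathbb R^r$ and $\delta>0$,*
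$$\mathbb P\big(|\langle Q(h-P_Eh),y\rangle|>\delta\|h\|\|y\|\big)\le\frac1{(d-r)\delta^2},$$
*where $P_E$ is the orthogonal projection onto $E$.*

*Proof.* By rotation invariance and induction on the requests, $Q|_{E^\perp}$ is conditionally a uniform isometry into $(QE)^\perp$. So $Q(h-P_Eh)$ is conditionally uniform on a sphere of radius at most $\|h\|$, in a space of dimension at least $d-r$. Apply Chebyshev's inequality. ∎

The number of oracle calls is bounded independently of $d$. By a union bound, the lemma gives likely events that hold for all calls at once.

**Lemma A.2.** *Suppose that for each $T\ge1$ there are random $\ell$-smooth losses $\bar f_c$ such that $\bar F=\sum_c\pi_c\bar f_c$ has $\bar F(0)-\inf\bar F\le gT$. Suppose that every algorithm with fewer than $R(T)$ rounds likely outputs a point where $\|\nabla\bar F\|\ge b$. Then $\mathcal R_K\ge R(T)$ for $T=\lfloor b^2B/(4\ell g)\rfloor$, provided this is at least $1$.*

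*Proof.* Set $f_c(\theta)=(Lr^2/\ell)\bar f_c(\theta/r)$ with $r=2\ell\varepsilon/(bL)$. These losses are $L$-smooth, and the gap is at most $4\ell gT\varepsilon^2/(b^2L)\le\Delta$. With fewer than $R(T)$ rounds, the output likely has $\|\nabla F\|\ge2\varepsilon$. For large $d$, some fixed realization makes the algorithm fail with probability above $1/3$. ∎

### A.3 Proof of Theorem 3.6(a)

Let $\delta=\min_{|S|<n_\star}\operatorname{dist}(\pi,V_S)>0$. Define a linear map with columns $a_c$ by
$$Av=\big(\langle\mathbf 1,v\rangle,\ (v-\langle\mathbf 1,v\rangle\pi)/\delta\big)\in\mathbb R^{1+C},$$
and put $\hat a=A\pi=(1,0)$. If $|S|<n_\star$ and $v\in V_S$, then $\|v-\langle\mathbf 1,v\rangle\pi\|\ge\delta|\langle\mathbf 1,v\rangle|$. The projection of $\hat a$ onto $AV_S$ therefore has norm at most $1/\sqrt2$.

Take $f_c(\theta)=\frac L2\|\theta\|^2-4\varepsilon\langle Qa_c,\theta\rangle$. The gap of $F$ is $8\varepsilon^2/L\le\Delta$. An algorithm with fewer than $n_\star/K$ rounds contacts a set $S$ with $|S|<n_\star$, and sees $Q$ only on $AV_S$. By Lemma A.1, its output likely has $\langle Q\hat a,\theta\rangle\le0.8\|\theta\|$. In that case $\|\nabla F(\theta)\|=\|L\theta-4\varepsilon Q\hat a\|\ge0.6\cdot4\varepsilon>\varepsilon$. ∎

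### A.4 Proof of Theorem 3.6(b)

Assume $\Gamma>0$.

**Lemma A.3.** *There are $1\le n<n_\star$ and $A\in\mathcal A$ such that $\sigma=\|A\pi\|$ satisfies $n\sigma\ge\Gamma/2$, and $\operatorname{dist}(A\pi,AV_S)\ge\sigma/2$ whenever $|S|\le n$.*

*Proof.* For $A_0\in\mathcal A$ write $e(n)=\min_{|S|\le n}\operatorname{dist}(A_0\pi,A_0V_S)$. Choose $A_0$ with $\max_nn\,e(n)\ge\Gamma/2$. Let $n$ attain this maximum, and let $S_0$ attain $e(n)$. Put $A=PA_0$, where $P$ projects onto $(A_0V_{S_0})^\perp$. Then $\sigma=e(n)$. For $|S|\le n$, the choice of $n$ gives
$$\operatorname{dist}(A\pi,AV_S)=\operatorname{dist}(A_0\pi,A_0V_{S_0\cup S})\ge e(2n)\ge e(n)/2.\qquad∎$$

Let $a_c$ be the columns of $A$ and put $\hat a=A\pi/\sigma$. Then $\sigma\le1$, and the projection of $\hat a$ onto $AV_S$ has norm at most $\sqrt3/2$ whenever $|S|\le n$.

**The instance.** Write $\lambda(y)=\sqrt{1+\|y\|^2}$ and $\rho(y)=y/\lambda(y)$. Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,0.9]$ and $1$ on $[0.95,\infty)$. Let $Q_1,\dots,Q_T$ be independent random isometries. For $x=(x_1,\dots,x_T)\in(\mathbb R^d)^T$, put $s_0=1$ and $s_i=\langle Q_i\hat a,\rho(x_i)\rangle$. With a universal $\eta\in(0,1)$ chosen below, define
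$$\bar f_c(x)=\sum_{i=1}^T\Big[\eta\lambda(x_i)-\Psi(s_{i-1})\big(1+\sigma^{-1}\langle Q_ia_c,\rho(x_i)\rangle\big)\Big].\tag{8}$$
Then $\bar F=\sum_i[\eta\lambda(x_i)-\Psi(s_{i-1})(1+s_i)]$, whose gap is at most $2T$.

For $\|a\|\le1$, the function $\langle a,\rho(\cdot)\rangle$ has universally bounded value, gradient and Hessian. The function $\lambda$ is $1$-smooth, and each block $x_i$ occurs in at most two summands. Hence $\bar f_c$ is $O(1/\sigma)$-smooth.

**The gradient is large if $s_T<0.95$.** Let $i$ be the first index with $s_i<0.95$. Abbreviate $s=s_i$, $\lambda=\lambda(x_i)$ and $\rho=\rho(x_i)$. Since $\Psi(s_{i-1})=1$,
$$\nabla_{x_i}\bar F=\eta\rho-\kappa\,(Q_i\hat a-s\rho)/\lambda,\qquad1\le\kappa\le\bar\kappa\triangleq1+2\max\Psi'.$$
Here $\kappa=1+\Psi'(s_i)(1+s_{i+1})$, or $\kappa=1$ if $i=T$. Put $\beta=1-0.95^2$, $W=\sqrt{8\bar\kappa/\beta}\ge2$ and $\eta=\beta/(2W)$, so that $\bar\kappa/W^3=\eta/4$.

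- If $\lambda\ge W$, the inner product of this gradient with $\rho$ is $\eta(1-\lambda^{-2})-\kappa s/\lambda^3\ge\eta/2$.
- If $\lambda<W$, its inner product with $Q_i\hat a$ is $\eta s-\kappa(1-s^2)/\lambda$. This is at most $\eta-\beta/W=-\eta$ when $|s|<0.95$, and at most $-0.95\eta$ when $s\le-0.95$.

In both cases $\|\nabla\bar F\|\ge\eta/2$.

**Progress is slow.** Divide the rounds into phases of $p=\lceil n/K\rceil$ rounds, and consider an algorithm with at most $T-1$ phases. Run it against a modified oracle which, during phase $i$, deletes from (8) all products containing $\Psi(s_j)$ with $j\ge i$. An answer for the vector $v$ in phase $i$ then depends on the isometries only through $Q_1,\dots,Q_{i-1}$ and $Q_iAv$.

Consider a call by client $k$ in phase $i$. Let $S$ consist of $k$ and the clients selected in earlier rounds of this phase. Then $|S|\le(p-1)K+1\le n$. The queried point can be computed by simulating the earlier rounds and client $k$ alone in the current round. This simulation requests $Q_i$ only on $AV_S$, and never uses $Q_j$ for $j>i$. By Lemma A.1, it is likely that every call satisfies
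$$s_i\le\sqrt3/2+0.03<0.9,\qquad s_j\le0.03\quad(j>i),$$
where $i$ is the phase of the call.

On this event the deleted products vanish near each queried point, so the modified and true runs coincide. The output of the modified run is independent of $Q_T$ and likely has $s_T<0.95$.

Lemma A.2 now applies with $R(T)=(T-1)p+1$ and $T=\lfloor b'\sigma B\rfloor$, for a universal $b'>0$. If $T\ge2$, then $\mathcal R_K\gtrsim n\sigma B/K\ge\Gamma B/(2K)$. Otherwise $\Gamma B\le2n\sigma B\lesssim n_\star$, and part (a) gives the claim. ∎

### A.5 Proof of Theorem 3.6(c)

Assume $\tau>0$. By $\ell_1$–$\ell_\infty$ duality, for each $k$ there is $y_k\in\mathbb R^C$ with
$$y_k\perp V_k,\qquad\langle y_k,\pi\rangle=1,\qquad\|y_k\|_\infty\le1/\tau.\tag{9}$$

#### A.5.1 The instance

Put $m=2^{-8}$, $I=\lceil\log_4N\rceil+4$, and $r_i=2^{i-I}$ for $0\le i\le I$. Fix smooth functions with compactly supported derivatives as follows.

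- $\phi=\vartheta^2$, where $\vartheta$ is nondecreasing, $0$ on $(-\infty,\frac18]$ and $1$ on $[\frac14,\infty)$. Thus $(\phi')^2\lesssim\phi$.
- $\psi(y)=y$ on $[-3,3]$, with $|\psi|\le4$ and $|\psi'|\le1$ everywhere.
- $\Psi$ is nondecreasing, $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$.
- $\Omega$ is nonincreasing, $1$ on $(-\infty,m]$ and $0$ on $[2m,\infty)$.
- $\Phi$ is nondecreasing, with $0\le\Phi\le4$, $\Phi'\ge1$ on $[-\frac32,1]$, and $\Phi'=0$ outside $[-2,2]$.

A *stage* is a vector $\xi$ with coordinates $u_i$ and $z_{i,k}$, for levels $i\in[I]$ and clients $k\in[N]$. Put $\phi_{0,k}=1$ and $\phi_{i,k}=\phi(z_{i,k}/r_i)$. This quantity indicates whether client $k$'s signature is present at level $i$. Define
$$m_i=r_i^2\sum_k\phi_{i,k},\qquad s_i=u_i+r_i^2\sum_k\phi_{i-1,k}\,\psi(z_{i,k}/r_i),\qquad G_i=\prod_{j=1}^i\Psi(s_j)\Omega(m_j),$$
$$G=G_I,\qquad P=\sum_{i=1}^IG_{i-1}\Phi(s_i),\qquad H_k=\frac12\sum_{i=1}^I\big(z_{i,k}-r_i/16\big)_+^2,$$
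with $G_0=1$. We have $m_0=N4^{-I}\le m$ and $|s_i-u_i|\le16m_{i-1}$. In particular,
$$m_{i-1}\le2m\ \Longrightarrow\ |s_i-u_i|\le\tfrac18.\tag{10}$$

For $x\in(\mathbb R^d)^T$ let $\xi_t=Q_t^\top x_t$, with independent random isometries $Q_t$. Set $G(\xi_0)=1$. For a small universal $\eta>0$, define
$$\bar f_c(x)=\frac\eta2\|x\|^2-\sum_{t=1}^TG(\xi_{t-1})P(\xi_t)+\sum_{t=1}^T\sum_ky_k(c)H_k(\xi_t).\tag{11}$$
By (9), each $H_k$ has coefficient $1$ in $\bar F$ and coefficient $0$ in every function available to client $k$. The gap of $\bar F$ is at most $4IT$.

#### A.5.2 Key lemmas

**Lemma A.4.** *Each $\bar f_c$ is $O(I^2+1/\tau)$-smooth.*

*Proof.* The Hessians of $m_j$ and $s_j$ are block diagonal over $k$, with blocks of size at most $2$ and bounded entries. Since $(\phi')^2\lesssim\phi$, we also have $\|\nabla m_j\|^2\lesssim m_j$ and $\|\nabla s_j\|^2\lesssim1+m_{j-1}$.

Consider one product $G(\xi_{t-1})G_{i-1}(\xi_t)\Phi(s_i(\xi_t))$. It vanishes near any point where one of its $\Omega$-factors has argument above $2m$. At all other points, each of its $O(I)$ factors has bounded gradient and Hessian. All factors except $\Phi$ lie in $[0,1]$, and each level occurs in at most three factors.

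Along a unit direction, the absolute first derivatives of the factors therefore sum to $O(\sqrt I)$, and the absolute second derivatives sum to $O(1)$. So the product is $O(I)$-smooth, and the sum over $i$ is $O(I^2)$-smooth. Each stage occurs in at most two such sums. Finally, the last sum in (11) is separable across stage coordinates and is $(1/\tau)$-smooth. ∎

**Lemma A.5.** *For a sufficiently small universal $\eta$, if $\|\nabla\bar F(x)\|<\eta$, then $G(\xi_t)=1$ for all $t$.*

*Proof.* We take derivatives in stage coordinates, which are orthonormal. Suppose $(t,i)$ is the first pair, in lexicographic order, with $\Psi(s_i)\Omega(m_i)<1$ in stage $t$. Then $G(\xi_{t-1})=G_{i-1}(\xi_t)=1$.

View $\sum_{t'}G(\xi_{t'-1})P(\xi_{t'})$ as a function of the quantities $s_j,m_j$ of stage $t$. It is nondecreasing in each $s_j$ and nonincreasing in each $m_j$. Let $\kappa_j\ge0$ be its derivative in $s_j$, with $\kappa_{I+1}=0$. Then
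$$\partial\bar F/\partial u_j=\eta u_j-\kappa_j.$$
If $\kappa_j>0$, then $|s_j|\le2$ and $m_{j-1}\le2m$, so $|u_j|\le3$ by (10). Hence $\kappa_j\le4\eta$ for all $j$.

If $-\frac32\le s_i<1$, then $\kappa_i\ge\Phi'(s_i)\ge1$, a contradiction. If $s_i<-\frac32$, then $u_i<-1$ by (10), and $\partial\bar F/\partial u_i<-\eta$, again a contradiction. So $s_i\ge1$, which forces $m_i>m$.

More than $m/r_i^2$ indices $k$ therefore have $z_{i,k}>r_i/8$. For each of them, the regularizer and the dependence through $m_i$ contribute nonnegatively to $\partial\bar F/\partial z_{i,k}$. Thus, for small $\eta$,
$$\frac{\partial\bar F}{\partial z_{i,k}}\ge\frac{r_i}{16}-\kappa_ir_i-16\kappa_{i+1}r_i\max\phi'\ge\frac{r_i}{32}.$$
It follows that $\|\nabla\bar F\|\ge\sqrt m/32$, which exceeds $\eta$ when $\eta$ is small. This is a contradiction. ∎

Let $h_{i,k}$ be the vector with $\langle h_{i,k},\xi\rangle=z_{i,k}-r_iu_i$. Let $\Pi_k$ project onto the orthogonal complement of $h_{1,k},\dots,h_{I,k}$, and put
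$$O_k=\{\xi:\ |\langle h_{i,k},\xi\rangle|<r_i/16\text{ for all }i\}.$$

**Lemma A.6.** *On $O_k$ we have $G=0$, $P=P\circ\Pi_k$, and $H_l=H_l\circ\Pi_k$ for $l\ne k$.*

*Proof.* On $O_k$, (10) gives
$$G_{i-1}\Psi(s_i)>0\ \Longrightarrow\ u_i\ge\tfrac38\ \Longrightarrow\ z_{i,k}/r_i>\tfrac14.\tag{12}$$
In that case $\phi_{i,k}=1$ in a neighborhood of the point. If $G>0$, then (12) with $i=I$ gives $m_I\ge r_I^2=1$, so $\Omega(m_I)=0$. Hence $G=0$.

Moving along $h_{i,k}$ affects only $s_i$, $m_i$ and $s_{i+1}$. We check that none of them contributes to the derivative of $P$.

- If $\partial P/\partial m_i$ or $\partial P/\partial s_{i+1}$ is nonzero, then $G_{i-1}\Psi(s_i)>0$. By (12), $m_i$ and $s_{i+1}$ have zero derivative along $h_{i,k}$.
- If $\partial P/\partial s_i\ne0$, then $G_{i-1}>0$ and $|s_i|\le2$. We have $\phi_{i-1,k}=1$, by (12) or by definition. Also $|z_{i,k}/r_i|<3$ by (10). The derivative of $s_i$ along $h_{i,k}$ is therefore $r_i-r_i=0$.

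The segment from $\xi$ to $\Pi_k\xi$ stays in $O_k$, so $P(\xi)=P(\Pi_k\xi)$. Finally, $\Pi_k$ does not change $z_{i,l}$ for $l\ne k$. ∎

#### A.5.3 Completing the proof

Consider an algorithm with at most $T-1$ rounds. Modify client $k$'s oracle in round $t$ as follows. In both sums of (11), delete the terms with index above $t$, and replace $\xi_t$ by $\Pi_k\xi_t$. The answers now depend on the isometries only through $Q_1,\dots,Q_{t-1}$ and $Q_t\Pi_k$.

Queries have norm at most $M$. By Lemma A.1, it is likely that every query of client $k$ in round $t$ has $\xi_t\in O_k$, and that all coordinates of its later stages are below $r_1/64$ in absolute value, for all $k$ and $t$. Those later stages then lie in $O_k$, and every $H_l$ vanishes near them. By Lemma A.6, the modified and true functions agree near each query. The two runs therefore coincide.

The output of the modified run is independent of $Q_T$. It likely has $|u_1|<\frac14$ in stage $T$, so that $G(\xi_T)=0$ by (10). Lemma A.5 then gives $\|\nabla\bar F\|\ge\eta$.

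Apply Lemma A.2 with $R(T)=T$, $g=4I$ and $\ell=O(I^2/\tau)$. It gives $\mathcal R_K\ge\lfloor b'\tau B/I^3\rfloor$ for a universal $b'>0$. Part (a) gives $\mathcal R_K\ge1$, so the floor costs at most a factor of $2$. ∎

### A.6 Proof of Theorem 3.7

Enlarging the access spaces cannot increase $\Gamma$, so it suffices to treat plain access. Put
$$z_k=\operatorname{diag}(\nu)^{-1/2}(\mathcal D^{(k)}-\pi),\qquad\bar\chi=\sum_k|\beta_k|\|z_k\|.$$
Discard clients with $\beta_k=0$. If some $z_k=0$, then $\Gamma=0$, so assume otherwise. Note that $\sum_k\beta_k=1$.

Fix $A\in\mathcal A$ and $n\ge1$. Let $e=\min_{|S|\le n}\operatorname{dist}(A\pi,AV_S)$. The matrix $\tilde A=A\operatorname{diag}(\nu)^{1/2}$ has $\|\tilde A\|_F\le1$. Define $y_k=\sqrt{|\beta_k|/\|z_k\|}$ and $x_k=\beta_k/y_k$, and let $Z$ have columns $y_kz_k$. Then
$$Zx=0,\qquad\langle y,x\rangle=1,\qquad\|x\|^2=\|Z\|_F^2=\bar\chi.$$
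Let $G=(\tilde AZ)^\top\tilde AZ$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

Suppose $\alpha$ is supported on a set $S$ with $|S|\le n$, and $\langle y,\alpha\rangle=1$. Then $v=\sum_k\alpha_ky_k\mathcal D^{(k)}$ lies in $V_S$ and $A(v-\pi)=\tilde AZ\alpha$. Hence $\alpha^\top G\alpha\ge e^2$.

If $\operatorname{rank}G<n$, the solvable system $\tilde AZ\alpha=0$, $\langle y,\alpha\rangle=1$ has rank at most $n$. It has a solution with at most $n$ nonzero entries, so $e=0$. Assume now that $\operatorname{rank}G\ge n$.

By homogeneity, every $n\times n$ principal submatrix of $G-e^2yy^\top$ is positive semidefinite. Let $E_n$ denote the $n$-th elementary symmetric polynomial. Choose an orthonormal eigenbasis $(q_i)$ of $G$ that contains $x/\|x\|$, whose eigenvalue is $0$. The sum of the $n\times n$ principal minors is invariant under a change of basis, so
$$0\le E_n(\lambda)-e^2\sum_i\langle y,q_i\rangle^2E_{n-1}\big((\lambda_j)_{j\ne i}\big)\le E_n(\lambda)-\frac{e^2}{\bar\chi}E_{n-1}(\lambda).\tag{13}$$

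Let $r=\lfloor n/2\rfloor$. Each set of $n$ indices contains at least $n-r$ indices above $r$. As in [20], this gives
$$(n-r)E_n(\lambda)\le E_{n-1}(\lambda)\sum_{i>r}\lambda_i.$$
Let $\tilde A_r$ be the rank-$r$ truncated singular value decomposition of $\tilde A$. Then $\|\tilde A-\tilde A_r\|_{\rm op}^2\le1/(r+1)$, and
$$\sum_{i>r}\lambda_i\le\|(\tilde A-\tilde A_r)Z\|_F^2\le\frac{\bar\chi}{r+1}.$$
Since $E_{n-1}(\lambda)>0$, (13) yields $e^2\le\bar\chi^2/((r+1)(n-r))\le4\bar\chi^2/n^2$. This proves (4). Taking $\nu=\mathbf U$ and $\beta=p$ gives (5).

For the converse, take $N=C$, $\pi=\mathbf U$ and $\mathcal D^{(k)}=(1-\eta)\mathbf U+\eta\mathbf e_k$, where $\eta=\chi/\sqrt{C-1}$. Then $\chi_k=\chi$. Let $A$ be the identity and let $|S|=n=\lfloor C/2\rfloor$. Consider the vector equal to $-(1-\eta)$ on $S$ and to $(C\eta+n(1-\eta))/(C-n)$ elsewhere. It is orthogonal to $V_S$, has norm at most $2\sqrt C$, and has inner product $\eta$ with $\mathbf U$. Therefore $\Gamma\ge n\eta/(2\sqrt C)\ge\chi/6$. ∎

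### A.7 Proofs for Section 4

*Proof of Proposition 4.1.* We have $\mathbb E\|\mathcal D^{(k)}-\mathbf U\|^2\le1/(1+C\alpha)$. Apply (4) with $\nu=\mathbf U$ and $\beta_k=1/N$. Since $\pi$ is the sample mean,
$$\Gamma^2\le\frac{4C}N\sum_k\|\mathcal D^{(k)}-\pi\|^2\le\frac{4C}N\sum_k\|\mathcal D^{(k)}-\mathbf U\|^2.$$
Markov's inequality gives the upper bound with probability at least $0.97$.

For the lower bound, realize $\mathcal D^{(k)}$ by normalizing independent $\mathrm{Gamma}(\alpha)$ variables $g_{c,k}$. Let $n=\lfloor b'C/\ln N\rfloor$ for a small universal $b'$, and let $\delta=1/(2\sqrt{1+n\alpha})$. Taking $b$ small enough ensures that $n\ge1$ and that $C$ is large.

Fix $S$ with $|S|=n$ and write $g_c=(g_{c,k})_{k\in S}$. The sum $Y$ of its entries has law $\mathrm{Gamma}(n\alpha)$ and is independent of $g_c/Y$. By Stirling's lower bound, the density of $\ln Y$ is at most $\sqrt{n\alpha}/2.5$. Conditioning on $g_c/Y$ shows that, for every $\beta\in\mathbb R^S$,
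$$\mathbb P\big(|1-\langle\beta,g_c\rangle|\le\delta\big)\le\frac{\sqrt{n\alpha}}{2.5}\ln\frac{1+\delta}{1-\delta}<\frac12.$$

These events are slabs in $\mathbb R^n$, which cut out at most $(C+1)^{O(n)}$ subsets of any $C$ points. The Vapnik–Chervonenkis inequality [23, Theorem 12.5] bounds the probability of a uniform deviation above $\frac14$ by $8(C+1)^{O(n)}e^{-C/512}$. Take a union bound over the at most $N^n$ sets $S$. With probability at least $0.97$, for all $S$ and $\beta$, at least $C/4$ classes have $|1-\langle\beta,g_c\rangle|>\delta$.

Every $v\in V_S$ has the form $v_c=\langle\beta,g_c\rangle/C$. Hence
$$\operatorname{dist}(\mathbf U,V_S)\ge\frac\delta{2\sqrt C}\ge\frac1{4\sqrt{C(1+C\alpha)}}.$$
Also $\mathbb E\|\pi-\mathbf U\|^2\le1/(N(1+C\alpha))$. Since $N\ge C/b$, with probability at least $0.97$ the distance $\|\pi-\mathbf U\|$ is at most half the last bound. Taking $A$ to be the identity gives $\Gamma\ge n/(8\sqrt{C(1+C\alpha)})$. ∎

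*The affine plane.* In both systems, $q$ parallel lines reproduce $\mathbf U$ and fewer lines cannot cover the plane, so $n_\star=q$. Each client misses mass $1-1/q$ and can match $\mathbf U$ on its line, so $\tau=1-1/q$.

In the first system, let $a_c$ be the basis vector indexed by the parallel line that contains $c$. For $n=\lfloor q/2\rfloor$ this gives $w_n\ge\sqrt{q-n}/q$, and so $\Gamma\ge\sqrt q/5$.

In the second system, a uniformly random line contains a given point with probability $1/q$ and a given pair with probability $1/(q(q+1))$. Its label distribution therefore has mean $\mathbf U$ and covariance of operator norm $1/(C(q+1))$. Averaging $n$ independent lines and using $\|A\|_F^2\le C$ gives $w_n^2\le1/(n(q+1))$. Since $w_n=0$ for $n\ge q$, we get $\Gamma\le1$. ∎

*Proof of Proposition 4.2.* Discard clients with $\omega_k=0$. By the max-flow min-cut theorem, there are numbers $\varphi_c(k,l)\ge0$, nonzero only when both $k$ and $l$ hold class $c$, such that
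$$\sum_{k,l}\varphi_c(k,l)=\pi_c,\qquad\sum_c\varphi_c(k,l)\le\Lambda\omega_k\omega_l.$$
Let $\mu$ and $\mu'$ be the empirical distributions of two independent samples of $n$ clients from $\omega$. As in doubly robust estimation, we make the error a product of two sampling errors:
$$v_c=\pi_c-\sum_{k,l}\varphi_c(k,l)\Big(1-\frac{\mu_k}{\omega_k}\Big)\Big(1-\frac{\mu'_l}{\omega_l}\Big).$$
If no sampled client holds $c$, then $v_c=0$. So $v\in V_S$, where $S$ is the set of sampled clients.

For $A\in\mathcal A$, put $h_{kl}=\sum_c\varphi_c(k,l)a_c/(\omega_k\omega_l)$. Then $\|h_{kl}\|\le\Lambda$ and $\sum_{k,l}\omega_k\omega_l\|h_{kl}\|\le1$. Bounding the variance of a sample mean once for each sample gives
$$\mathbb E\|A(\pi-v)\|^2=\mathbb E\Big\|\sum_{k,l}h_{kl}(\mu_k-\omega_k)(\mu'_l-\omega_l)\Big\|^2\le\frac1{n^2}\sum_{k,l}\omega_k\omega_l\|h_{kl}\|^2\le\frac\Lambda{n^2}.$$
Thus $w_{2n+1}\le w_{2n}\le\sqrt\Lambda/n$. Taking $E=[C]$ shows that $\Lambda\ge1\ge w_1$. Hence $\Gamma\le3\sqrt\Lambda$. ∎

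*The projective plane.* Here $C=N=q^2+q+1$. Each point lies on $q(q+1)=C-1$ ordered pairs of distinct lines, and different points give different pairs. For uniform $\omega$ we may therefore take $\Lambda=C/(C-1)$, which gives $\Gamma\le4$ under class-wise access.

Under plain access, the vectors $\mathcal D^{(k)}-\mathbf U$ sum to zero, are orthogonal to $\mathbf U$, and have equal norms and equal pairwise inner products. The Gram matrix of $\mathbf U,\mathcal D^{(1)},\dots,\mathcal D^{(N)}$ thus equals that of the example in Appendix A.6 with $\chi=q/\sqrt{q+1}$. That example used $A$ equal to the identity, so its bound depends only on this Gram matrix. Therefore $\Gamma\ge q/(6\sqrt{q+1})\gtrsim C^{1/4}$. ∎
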